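# When is the studentized Fisher randomization p-value function a confidence distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverting a Fisher randomization test (FRT) is guaranteed to give intervals when its p-value function is monotone in the hypothesized effect. The studentized statistic violates the known sufficient condition for monotonicity. We determine when, and by how much, its p-value function fails to be monotone in a completely randomized experiment with arm sizes $m\le n$ and $N=m+n$ units. For $m\ge 9$, the centered studentized statistic gives a monotone function for every data set if and only if $n-m\le 4$. In all other designs with $m\ge9$, the largest possible decrease is $\min(1,m^2/N)\exp\{-\Theta(m^3/N^2)\}$, up to constant factors. It is thus exponentially small under any fixed allocation ratio, and it also vanishes when $m\ll N^{1/2}$. When $N^{1/2}\ll m\ll N^{2/3}$, however, it tends to one, and there are finite populations whose confidence set is disconnected with probability tending to one. If the treatment effect is constant, the expected decrease is at most $24N^{-1/3}$ for any allocation.

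## 1 Introduction

Testing a sequence of constant-effect hypotheses by the FRT produces a p-value function. Luo, Dasgupta, Xie and Liu (2021) treat this function as a confidence distribution (CD), which can be inverted to obtain intervals and combined across experiments. Their inversion requires the function to be monotone. They prove monotonicity for the effect increasing statistics of Caughey et al. (2023), and they show by an eight-unit example that it can fail for a studentized difference in means.

This exception matters, because studentization is what keeps the FRT asymptotically valid for an average effect when individual effects vary (Janssen, 1997; Chung and Romano, 2013; Wu and Ding, 2021). The responses to the conflict have been computational. Zhu and Liu (2025) locate all jumps of a non-monotone p-value function, extending the monotone inversions of Zhu and Liu (2023) and Fiksel (2024). Xu (2025) does the same for a broad class of Wald-type statistics. D'Haultfœuille and Tuvaandorj (2024) suggest reporting the convex hull of the confidence set, and the bisection algorithms of Glazer and Stark (2024) assume monotonicity or unimodality. These works do not say which designs produce non-monotonicity, or how large it can be. The only positive fact we know of concerns equal arms, where the centered studentized test is well known to be equivalent to the test based on the difference in means.

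This paper answers both questions for completely randomized experiments and makes the following contributions.

(i) It shows that the counterexample of Luo et al. comes from not subtracting the hypothesized effect from the numerator. Without this centering, the p-value can fall from one to almost zero in every design.

(ii) For the centered statistic, it characterizes the designs that give a monotone function for all data, once both arms have at least nine units.

(iii) It bounds the departure from monotonicity in every design, with no assumption on the outcomes.

(iv) It proves matching lower bounds. These locate the failure of inversion in the range where the smaller arm has between $N^{1/2}$ and $N^{2/3}$ units.

Section 2 sets up the problem. Sections 3 and 4 treat exact and approximate monotonicity, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the supplementary materials.

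## 2 Fundamentals

### 2.1 The studentized FRT

Unit $i\in\{1,\dots,N\}$ has potential outcomes $Y_i(1)$ and $Y_i(0)$. A uniformly random set $A$ of $m$ units is treated, and the other $n$ units are controls. Let $Y$ be the vector of observed outcomes. For $u\in\mathbb R^N$ and a set $S$ of $m$ units, write
$$
d_S(u)=\bar u_S-\bar u_{S^c},\qquad Q_S(u)=\frac{s_S^2(u)}{m}+\frac{s_{S^c}^2(u)}{n},
$$
where the sample variances have divisors $m-1$ and $n-1$. Put $\hat\tau=d_A(Y)$ and $\sigma^2=Q_A(Y)$. Throughout, a data set is a vector $Y$ with $\sigma>0$.

Under the hypothesis $H_0^\theta: Y_i(1)-Y_i(0)=\theta$ for all $i$, the control outcomes are $u^\theta=Y-\theta 1_A$. The *centered studentized statistic* for assignment $S$ is
$$
T_S(\theta)=\frac{d_S(u^\theta)}{\sqrt{Q_S(u^\theta)}},\qquad\text{so that}\qquad T_A(\theta)=\frac{\hat\tau-\theta}{\sigma}.
$$
If the denominator vanishes, the numerator does not, and we read the ratio as $\pm\infty$. With $S$ uniformly random, the one-sided p-value functions and the two-sided confidence set are
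$$
p^+(\theta)=P\{T_S(\theta)\ge T_A(\theta)\},\qquad p^-(\theta)=P\{T_S(\theta)\le T_A(\theta)\},
$$
$$
\mathcal C_\alpha=\{\theta: 2\min(p^+(\theta),p^-(\theta))>\alpha\}.
$$
These are the functions $p^{L+}$ and $p^{L-}$ of Luo et al. Exchanging the arms and negating the outcomes leaves them unchanged, so we assume $2\le m\le n$. We write
$$
\pi=\frac mN,\qquad \kappa=\frac{m^2}{N},\qquad \mu=\frac{m^3}{N^2},\qquad k=|S\cap A|.
$$
The overlap $k$ is hypergeometric with mean $\kappa$.

### 2.2 Regular assignments and the monotonicity defect

**Definition 1.** An assignment $S$ is *regular* if $S=A$, or if there is a number $\theta_S$ such that $T_S(\theta)-T_A(\theta)$ has the sign of $\theta-\theta_S$ for all $\theta$. Let $\beta(Y)$ be the fraction of assignments that are not regular.

**Definition 2.** The *monotonicity defect* of a data set, and that of a design, are
$$
D(Y)=\sup_{\theta<\theta'}\{p^+(\theta)-p^+(\theta')\},\qquad \Delta(m,n)=\sup_Y D(Y).
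$$

The next observation shows that $\beta$ controls the practical consequences of non-monotonicity.

**Proposition 1.** For every data set:

(a) $D(Y)\le\beta(Y)$, and $p^-$ never increases by more than $\beta(Y)$.

(b) Every $\theta$ in the convex hull of $\mathcal C_\alpha$ has two-sided p-value greater than $\alpha-2\beta(Y)$.

(c) Suppose the same $K$ Monte Carlo assignments are used for all $\theta$. With probability at least $1-K\beta(Y)$, both Monte Carlo p-value functions are monotone, and the resulting confidence sets are intervals at all levels.

### 2.3 The role of centering

The example of Luo et al. and the algorithm of Zhu and Liu (2025) use the *uncentered* statistic $\{d_S(u^\theta)+\theta\}/\sqrt{Q_S(u^\theta)}$, whose observed value $\hat\tau/\sigma$ does not depend on $\theta$. No guarantee is possible for that version.

**Proposition 2.** In every design there is a data set for which the uncentered upper-tail p-value equals one at $\theta=\hat\tau$ and is at most $2/\binom Nm$ for all large $\theta$.

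From now on we use only the centered statistic, which is the form studied by Wu and Ding (2021).

## 3 Exact monotonicity

**Theorem 1.** Let $9\le m\le n$.

(a) If $n-m\le4$, then every assignment is regular for every data set.

(b) If $n-m\ge5$, then there is a data set for which $p^+$ decreases by $1/\binom Nm$.

Consequently, $\Delta(m,n)=0$ if and only if $n-m\le4$.

**Implications of Theorem 1 and some remarks**

1. In case (a), $p^+$ is the distribution function of the crossing point $\theta_S$, with the convention $\theta_A=-\infty$. Confidence limits are order statistics of the $\theta_S$, just as for the difference in means.

2. The combining functions of Luo et al. are non-decreasing in each argument. Combining studentized FRTs from such experiments therefore also yields intervals.

3. The criterion involves the difference of the arm sizes and not their ratio. Arms of sizes $1000$ and $1004$ always give a monotone function, while arms of sizes $1000$ and $1005$ do not.

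## 4 Approximate monotonicity

The decrease in Theorem 1(b) is tiny, so we next ask how large a decrease can be. Define the design constants
$$
r=\sqrt{\frac{m(m-1)}{n(n-1)}},\qquad h=r+\frac1r-2,\qquad \rho_*=\frac{4+2h-\sqrt{16h+5h^2}}{4+h}.
$$
Let $\varepsilon$ be the vector of residuals of $Y$ about the two observed arm means. Let $\varepsilon_A$ agree with $\varepsilon$ on $A$ and vanish elsewhere. Put
$$
\nu=\kappa\,\min\left\{1,\ \frac{\|\varepsilon\|^2/N}{\|\varepsilon_A\|^2/m}\right\},
$$
with $\nu=\kappa$ if $\varepsilon_A=0$. Since $\|\varepsilon_A\|\le\|\varepsilon\|$, we always have $\mu\le\nu\le\kappa$.

**Theorem 2.** For all $2\le m\le n$ and every data set:

(a) Every assignment disjoint from $A$ is regular. Hence $\beta(Y)\le P(k\ge1)\le\kappa$.

(b) If $h<4$, every assignment with $k<\kappa+\rho_*mn/N$ is regular. The condition $h<4$ holds whenever $n-1\le5.8(m-1)$.

(c) $\beta(Y)\le5e^{-\nu/4000}\le5e^{-\mu/4000}$.

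Part (b) is the bound to use at ordinary allocation ratios. Part (c), whose constant we have not optimized, gives the right order of the exponent in all designs. Its data-dependent form shows that when $\kappa$ is large, trouble requires the smaller arm to have a much larger variance than the larger arm.

**Example 1.** With equal arms, $h=0$ and $\rho_*=1$, so every assignment is regular. In particular, centering repairs the eight-unit example of Luo et al.

For a 2:1 trial with $m=50$ and $n=100$, we have $\rho_*\approx0.432$, and only assignments with $k\ge32$ can be irregular. Thus $\beta(Y)<4\times10^{-8}$ for every data set. With $10^4$ Monte Carlo draws, bisection is justified with probability above $0.9996$, whatever the outcomes are.

The two bounds in parts (a) and (c) leave a range of designs uncovered. If the effect really is constant, averaging over the observed assignment closes this gap.

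**Theorem 3.** Suppose that $Y_i(1)-Y_i(0)$ is the same for all units and that $\sigma>0$ for every assignment. Then, over the randomization,
$$
E\,\beta(Y)\le\min\left\{\frac{112}{m},\ \frac{m^2}{N}\right\}\le24N^{-1/3}.
$$

The condition on $\sigma$ holds whenever $Y_i(0)$ takes at least three values.

## 5 Designs in which inversion fails

For arbitrary data, the gap in Theorem 2 is real.

**Theorem 4.**

(a) There is an absolute constant $C$ such that, whenever $m\ge9$ and $n\ge m+5$,
$$
C^{-1}\min(1,\kappa)\,e^{-C\mu}\ \le\ \Delta(m,n)\ \le\ 5\min(1,\kappa)\,e^{-\mu/4000}.
$$

(b) If $m\to\infty$ and $\mu\to0$, then $\Delta(m,n)/(1-e^{-\kappa})\to1$.

(c) If $\kappa\to\infty$ and $\mu\to0$, there are finite populations with outcomes in $\{-1,0,1\}$ for which
$$
D(Y)\to1,\qquad p^+(0)\to1,\qquad \hat\tau/\sigma\to\infty
$$
in probability. For each fixed $\alpha\in(0,1)$, the set $\mathcal C_\alpha$ is disconnected with probability tending to one.

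**Implications of Theorem 4 and some remarks**

1. Along any sequence of designs with $m\ge9$ and $n\ge m+5$, we have $\Delta\to0$ if and only if $\min(\kappa,1/\mu)\to0$. For $m=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$, the behavior is as follows.

| Range of $\gamma$ | Behavior of $\Delta(m,n)$ |
|---|---|
| $\gamma<1/2$ | $\sim N^{2\gamma-1}$ |
| $\gamma=1/2$ | tends to $1-1/e$ |
| $1/2<\gamma<2/3$ | tends to $1$ |
| $\gamma=2/3$ | bounded away from $0$ |
| $\gamma>2/3$ | $\exp\{-\Theta(N^{3\gamma-2})\}$ |

2. The two thresholds have different causes. Irregularity requires a reassignment to overlap the observed treated group, which becomes likely at $m\asymp N^{1/2}$. Our construction also uses of order $\kappa$ exceptional outcomes, all of which the reassigned treated group must miss. This has probability $e^{-\Theta(\kappa\pi)}$, which is small once $m\gg N^{2/3}$.

3. In part (c), the one-sided test accepts $\theta=0$ with a p-value near one. It rejects a larger value of $\theta$, closer to $\hat\tau$, with a p-value near zero. No distribution function is uniformly close to such a p-value function.

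Holes also occur at conventional levels in finite samples.

**Example 2.** Let $m=10$ and $n=4990$. Two treated units have outcome $1$, eight controls have outcome $-1$, and all other outcomes are $0$. Classifying $S$ by how many nonzero entries of $u^\theta$ it contains gives the following values.

| $\theta$ | $T_A(\theta)$ | $T_S(\theta)$, no nonzero entry | $T_S(\theta)$, exactly one |
|---|---|---|---|
| $-0.02$ | $1.66$ | $1.83$ | $<1.52$ |
| $0$ | $1.51$ | $1.90$ | $<1.02$ |
| $0.02$ | $1.36$ | $1.97$ | $<1.02$ |

At $\theta=0$ there are ten nonzero entries, so $p^-(0)\le10\pi=0.02$. At $\theta=\pm0.02$ there are eighteen, so $p^+\ge1-18\pi=0.964$. At these two points $p^-$ is at least the probability of containing exactly one of the eighteen, which exceeds $0.034$. Hence the 95% confidence set contains $-0.02$ and $0.02$ but not $0$.

## 6 Discussion and future directions

Under ordinary allocations there is essentially no conflict between studentizing the FRT and treating its p-value function as a CD, provided the statistic is centered. The conflict is real in very unbalanced experiments whose arms have very different variances, and there the exact inversion algorithms are needed.

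Several questions remain. First, Theorem 1 does not classify all designs with $m\le8$, and its threshold is tied to the usual divisors $m-1$ and $n-1$. Second, the constants in the exponents of Theorem 4(a) are far apart, and we have not found the limit of $\Delta$ when $\mu$ tends to a positive constant. Third, it would be useful to have similar results for stratified designs and for studentized regression adjustment.

## Supplementary materials

### S.1 Notation and preliminary lemmas

Write $z(S)=\sum_{i\in S}z_i$ and
$$
c=\frac1m+\frac1n,\qquad w_1=\frac1{m(m-1)},\qquad w_0=\frac1{n(n-1)}=r^2w_1,\qquad j=m-k.
$$
Then $d_S(z)=c\{z(S)-\pi\sum_iz_i\}$, and
$$
\rho:=d_S(1_A)=1-jc=c(k-\kappa)\in[-m/n,\,1].
$$
Let $\Pi_1z$ and $\Pi_0z$ be the restrictions of $z$ to $S$ and $S^c$, each centered at its own mean. The quadratic form $Q_S$ has the bilinear form
$$
Q_S(z,z')=w_1\langle\Pi_1z,\Pi_1z'\rangle+w_0\langle\Pi_0z,\Pi_0z'\rangle .
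$$
The analysis of variance identity is
$$
\langle\Pi_1z,\Pi_1z'\rangle+\langle\Pi_0z,\Pi_0z'\rangle=\sum_i(z_i-\bar z)(z_i'-\bar z')-\frac{d_S(z)d_S(z')}{c}.\tag{1}
$$

Put $\delta=\hat\tau-\theta$. Up to an additive constant, $u^\theta$ equals $u=\varepsilon+\delta1_A$. Define
$$
q_0=Q_S(\varepsilon),\qquad q_1=Q_S(\varepsilon,1_A),\qquad q_2=Q_S(1_A),
$$
$$
R=\sqrt{Q_S(u)}=\sqrt{q_0+2q_1\delta+q_2\delta^2},\qquad B=Q_S(u,1_A)=q_1+q_2\delta .
$$
The difference $T_S-T_A$ has the sign of the continuous function
$$
\phi(\delta)=\sigma d_S(u)-\delta R .
$$
At a zero of $\phi$ we have $R>0$. Otherwise $d_S(u)=Q_S(u)=0$ and $u$ would be constant, contradicting $\sigma>0$. So at each zero,
$$
-\phi'(\delta)=R+\delta B/R-\rho\sigma.\tag{2}
$$

For $S\ne A$, we have $\phi(\delta)\to\mp\infty$ as $\delta\to\pm\infty$. Indeed, $q_2>0$ unless $S=A^c$, in which case $\phi=-2\sigma\delta$. Therefore **$S\neq A$ is regular whenever (2) is positive at every zero of $\phi$.** Regularity is unaffected by rescaling the data, so we may set $\sigma=1$ when convenient.

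**Lemma 1.** Let $b=|q_1|/\sqrt{q_2}$, with $b=0$ if $q_2=0$. An assignment $S\ne A$ is regular if $b+\rho\sigma\le0$, or if $b+\rho\sigma<\sqrt{q_0-b^2}$.

*Proof.* If $q_2>0$, then $\delta=(B-q_1)/q_2$, and $|B|\le\sqrt{q_2}\,R$ by Cauchy–Schwarz. Hence
$$
\frac{\delta B}{R}=\frac{B^2}{q_2R}-\frac{q_1B}{q_2R}\ge-b .
$$
The inequality also holds if $q_2=0$, since then $B=0$. So (2) is at least $R-b-\rho\sigma$. Finally, $R>0$ and $R^2\ge q_0-b^2$. ∎

**Lemma 2.** Let $F(\rho)=4(1-\rho)^2-h(1+4\rho_+-\rho^2)$, where $\rho_+=\max(\rho,0)$. If $F(\rho)>0$, then $S$ is regular for every data set.

*Proof.* The hypothesis forces $\rho<1$. Set $\sigma=1$ and consider a zero of $\phi$, so that $d_S(u)=\delta R$ and $d_A(u)=\delta$.

We first bound $R$. By (1), the total sum of squares of $u$ equals both $W_S+\delta^2R^2/c$ and $W_A+\delta^2/c$, where $W_S$ and $W_A$ are the within-group sums of squares. We have $W_S\in[R^2/w_1,R^2/w_0]$ and $W_A\in[1/w_1,1/w_0]$. Thus
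$$
R^2\ge\frac{1/w_1+\delta^2/c}{1/w_0+\delta^2/c}\ge r^2,
$$
and likewise $R^2\le r^{-2}$. It follows that $0\le R+1/R-2\le h$.

Next let $P_a=\langle\Pi_au,\Pi_a1_A\rangle$ for $a=0,1$, and let $\omega=\sqrt{w_0w_1}$. By (1),
$$
P_1+P_0=\frac{\delta(1-\rho R)}c,\qquad \|\Pi_11_A\|^2+\|\Pi_01_A\|^2=\frac{1-\rho^2}c .
$$
Also,
$$
B=\omega(P_1+P_0)+(\sqrt{w_1}-\sqrt{w_0})(\sqrt{w_1}P_1-\sqrt{w_0}P_0).
$$
Here $(\sqrt{w_1}-\sqrt{w_0})^2=\omega h$, and Cauchy–Schwarz bounds the last factor in absolute value by $R\sqrt{(1-\rho^2)/c}$. With $s=|\delta|\sqrt{\omega/c}$, equation (2) gives
$$
-\phi'(\delta)\ge(R-\rho)-s\sqrt{h(1-\rho^2)}+s^2(1/R-\rho).\tag{3}
$$
Since $F(\rho)>0$,
$$
4(R-\rho)(1/R-\rho)=4(1-\rho)^2-4\rho(R+1/R-2)\ge4(1-\rho)^2-4\rho_+h>h(1-\rho^2).
$$
The two factors on the left therefore have the same sign. They are positive, because $\max(R,1/R)\ge1>\rho$. The quadratic in (3) has negative discriminant, so it is positive for all $s$. ∎

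When $h<4$, the function $F$ is positive on $[-1,0]$ and strictly decreasing on $[0,1]$, where its root is $\rho_*$. In that case $F(\rho)>0$ is equivalent to $\rho<\rho_*$.

**Lemma 3.** If $\{(n-m)^2+1\}c<4$, then every assignment with $j=1$ is regular for every data set.

*Proof.* Set $\sigma=1$ and $\lambda=n-m$. Let $S$ be obtained from $A$ by replacing unit $i$ with unit $i'$. Put
$$
g=u_i-u_{i'}=\varepsilon_i-\varepsilon_{i'}+\delta,\qquad x=\frac{\varepsilon_i}{m-1},\qquad y=\frac{\varepsilon_{i'}}{n-1}.
$$
The residuals sum to zero in each arm, so their sum of squares on $A$ is at least $m\varepsilon_i^2/(m-1)$, and similarly on $A^c$. Hence $x^2+y^2\le\sigma^2=1$.

The means of $u$ over $A\setminus\{i\}$ and $A^c\setminus\{i'\}$ are $\delta-x$ and $-y$. Updating one observation in each arm gives $d_S(u)=\delta-cg$ and $R^2-1=gL$, where
$$
L=\frac{2(\delta-x)-u_i-u_{i'}}{m^2}+\frac{u_i+u_{i'}+2y}{n^2}=\Sigma\delta-\Lambda .
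$$
In this expression $\Sigma=m^{-2}+n^{-2}$, $\Gamma=m^{-2}-n^{-2}$ and $\Lambda=(m\Gamma+\Sigma)x+(n\Gamma-\Sigma)y$. By Cauchy–Schwarz,
$$
\Lambda^2\le(m\Gamma+\Sigma)^2+(n\Gamma-\Sigma)^2=\Sigma(\lambda^2c^2-2\lambda\Gamma+2\Sigma)\le\Sigma(\lambda^2+1)c^2 .
$$
The last step uses $2\Sigma=c^2+\lambda^2/(mn)^2$ and $\lambda\Gamma=\lambda^2N/(mn)^2$. Therefore $\delta L\ge-\Lambda^2/(4\Sigma)>-c$ for all $\delta$. Now
$$
\phi(\delta)=-cg-\delta(R-1)=-g\left\{c+\frac{\delta L}{1+R}\right\},
$$
and the expression in braces is positive. So $\phi$ has the sign of $-g$, which is an increasing linear function of $\theta$. ∎

We also need two probabilistic tools. Theorem 4 of Hoeffding (1963) states that, for a continuous convex function $f$, the expectation of $f$ applied to a sample sum is no larger under sampling without replacement than under sampling with replacement. Hence a hypergeometric variable $X$ with mean $x_0$ satisfies the usual Chernoff bounds:
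$$
P(|X-x_0|>x_0/4)\le2e^{-x_0/48},\qquad P(X<x_0/2)\le e^{-x_0/8},\qquad P(X\ge y)\le(ex_0/y)^y\quad(y>x_0).\tag{4}
$$

The next lemma adapts standard self-normalization arguments to sampling without replacement. The exponential bound is of the type used by Bercu and Touati (2008), and the Gaussian mixture is that of de la Peña, Klass and Lai (2004).

**Lemma 4.** If $\sum_iz_i=0$, then for all $x>0$,
$$
P\Big\{z(S)^2>x\Big(\sum_{i\in S}z_i^2+3\pi\|z\|^2\Big)\Big\}\le\sqrt2\,e^{-x/4}.
$$

*Proof.* Assume $z\ne0$. Let $V=\sum_{i\in S}z_i^2+\pi\|z\|^2$ and $v=EV=2\pi\|z\|^2$. For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. By Hoeffding's theorem, for every real $\xi$,
$$
E\exp\Big\{\sum_{i\in S}(\xi z_i-\xi^2z_i^2/2)\Big\}\le\Big(1+\frac{\xi^2\|z\|^2}{2N}\Big)^m\le e^{\xi^2\pi\|z\|^2/2}.
$$
Thus $E\exp\{\xi z(S)-\xi^2V/2\}\le1$. Integrating over $\xi\sim N(0,1/v)$ gives
$$
E\left[\sqrt{\frac v{V+v}}\,\exp\frac{z(S)^2}{2(V+v)}\right]\le1 .
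$$
By Cauchy–Schwarz and Jensen's inequality,
$$
E\exp\frac{z(S)^2}{4(V+v)}\le\Big(E\sqrt{(V+v)/v}\Big)^{1/2}\le\sqrt2 .
$$
Markov's inequality completes the proof. ∎

### S.2 Proof of results

#### Proof of Proposition 1

A regular assignment contributes a non-decreasing indicator to $p^+$ and a non-increasing indicator to $p^-$. This gives (a). For (b), apply (a) to $p^+$ with a point of $\mathcal C_\alpha$ on the left of $\theta$, and to $p^-$ with a point on the right. For (c), a union bound shows that all $K$ draws are regular with probability at least $1-K\beta(Y)$. ∎

#### Proof of Proposition 2

Let $\varepsilon$ equal $(m-1,-1,\dots,-1)$ on $A$ and zero elsewhere, and let $Y=\varepsilon+\hat\tau1_A$. For $S\notin\{A,A^c\}$ we have $Q_S(\varepsilon)<w_1\|\varepsilon\|^2=\sigma^2$. If $m<n$, this holds because a nonzero entry receives the smaller weight $w_0$. If $m=n$, it follows from (1) because $\varepsilon(S)\ne0$.

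At $\theta=\hat\tau$ the uncentered statistic is $\{d_S(\varepsilon)+\hat\tau\}/\sqrt{Q_S(\varepsilon)}$. For large $\hat\tau$ it exceeds $\hat\tau/\sigma$ for all $S\notin\{A,A^c\}$. It equals $\hat\tau/\sigma$ for $S=A$, and for $S=A^c$ when $m=n$. So the p-value is one.

As $\theta\to\infty$, the statistic for $S\notin\{A,A^c\}$ tends to $(1-\rho)/\sqrt{q_2}$, which does not depend on the data. It suffices to take $\hat\tau/\sigma$ larger than all these limits. ∎

#### Proof of Theorem 1

*Part (a).* Since $m\ge9$, we have $c\le2/9$, so $\{(n-m)^2+1\}c\le34/9<4$. Lemma 3 covers $j=1$.

For $j\ge2$ we have $\rho\le1-2c$. From $r\ge(m-1)/(n-1)$ we get
$$
h\le\frac{(n-m)^2}{(m-1)(n-1)}<4 .
$$
Since $1-c\le(m-1)(n-1)/(mn)$ and $c^2\ge4/(mn)$,
$$
h(1-c)\le\frac{(n-m)^2}{mn}\le\frac{16}{mn}\le4c^2 .
$$
Hence $F(1-2c)=16c^2-4h(1-c)+4hc^2>0$. So $\rho\le1-2c<\rho_*$, and Lemma 2 applies.

*Part (b).* We first show that $1-2c>r$. The left side increases with $n$ and the right side decreases, so it suffices to take $n=m+5$. After squaring and clearing denominators, the claim becomes
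$$
(m^2+m-10)^2(m+4)-m^3(m-1)(m+5)=2m^2(m^2-3m-48)+20m+400>0 .
$$
This holds for $m\ge9$.

Fix $S$ with $j=2$, so that $\rho=1-2c$. Let $\mathcal V$ be the orthogonal complement of $\{1,1_A,1_S\}$. Let $\varepsilon^0\in\mathcal V$ take the values $1$ and $-1$ on the two units of $A\setminus S$ and vanish elsewhere. Then $Q_S(\varepsilon^0)=r^2Q_A(\varepsilon^0)$. Hence
$$
\sqrt{Q_S(\varepsilon)}<\rho\sqrt{Q_A(\varepsilon)}\tag{5}
$$
for all $\varepsilon$ in a neighborhood of $\varepsilon^0$ in $\mathcal V$.

The sets $A$ and $S$ cut the units into four nonempty cells. A vector $a_0+a_11_A+a_21_S$ with $a_1a_2\neq0$ therefore takes at least three values. Since $m\ne n$, the only $m$-sets whose indicators lie in $\mathcal V^\perp$ are $A$ and $S$. A finite union of proper subspaces has empty interior. So we may choose $\varepsilon\in\mathcal V$ that satisfies (5) and has $\varepsilon(S')\ne0$ for every other $m$-set $S'$.

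Take $Y=\varepsilon$, so that $\hat\tau=0$. For $S'\notin\{A,S\}$ we have $\phi(0)\neq0$, so the contribution of $S'$ to $p^+$ is constant near $\theta=0$. For $S$, we have $\phi(0)=0$, and $\phi'(0)>0$ by (2) and (5). Thus $S$ is counted in $p^+$ just to the left of $\theta=0$ and is not counted just to the right. ∎

#### Proof of Theorem 2

Since $\varepsilon(A)=\varepsilon(A^c)=0$, direct calculation gives
$$
\frac{q_1}{w_1}=(1-r^2)\,\varepsilon(S\cap A)-\Big(\frac km-\frac{r^2j}{n}\Big)\varepsilon(S),\qquad
q_2=w_1\frac{kj}{m}+w_0\frac{j(n-j)}{n}.\tag{6}
$$

*Part (a).* Let $k=0$, so that $\rho=-m/n$. If $m=n$, then $b=0$. Otherwise (6) gives $q_1=w_0(m/n)\varepsilon(S)$ and $q_2=w_0m(n-m)/n$. Because $S\subset A^c$ and $\varepsilon(A^c)=0$, Cauchy–Schwarz gives
$$
\varepsilon(S)^2\le\frac{m(n-m)}n\sum_{i\notin A}\varepsilon_i^2\le\frac{m(n-m)}{n}\cdot\frac{\sigma^2}{w_0}.
$$
In both cases $b\le(m/n)\sigma=-\rho\sigma$, and Lemma 1 applies. Finally, $P(k\ge1)\le Ek=\kappa$.

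*Part (b).* This is Lemma 2 with $\rho=c(k-\kappa)$. The condition $h<4$ means $r>3-2\sqrt2$, and $r\ge(m-1)/(n-1)$.

*Part (c).* Set $\sigma=1$ and $H=\sum_{i\in S}\varepsilon_i^2+r^2\sum_{i\notin S}\varepsilon_i^2$. Since $1\ge r^2\ge(m/n)^2/2\ge\pi^2/2$,
$$
H\ge\sum_{i\in S}\varepsilon_i^2,\qquad H\ge r^2\|\varepsilon\|^2\ge\frac{\pi^2\|\varepsilon\|^2}{2},\qquad w_1H\ge r^2 .
$$
The last inequality uses $1=\sigma^2\le w_1\|\varepsilon\|^2$.

Apply Lemma 4 with $x=\nu/1000$ to $z=\varepsilon$ and to $z=\varepsilon_A$. The two normalizers are at most $7H/\pi$ and $7H\kappa/\nu$, respectively. Recall that $\nu\le\kappa=m\pi$, and use (4) for $k$. Outside an event of probability at most
$$
2\sqrt2e^{-\nu/4000}+2e^{-\kappa/48}\le5e^{-\nu/4000},
$$
we have
$$
\varepsilon(S)^2\le0.007\,mH,\qquad\varepsilon(S\cap A)^2\le0.007\,\kappa H,\qquad|k-\kappa|\le\kappa/4 .
$$
We show that these inequalities imply regularity. First,
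$$
q_0/w_1=H-\varepsilon(S)^2(1/m+r^2/n)\ge0.986H .
$$
Next, both $k/m$ and $r^2j/n$ lie in $[0,2\pi]$, and $k/m\le5/8$. So (6) gives
$$
|q_1|/w_1\le(1+2\sqrt\pi)\sqrt{0.007\,\kappa H},\qquad q_2/w_1\ge k(1-k/m)\ge\kappa/4 .
$$
As $\pi\le1/2$, this yields $b^2\le0.164\,w_1H$. Consequently
$$
\sqrt{q_0-b^2}-b\ge(\sqrt{0.822}-\sqrt{0.164})\sqrt{w_1H}>0.5\sqrt{w_1H}.
$$
On the other hand, $|\rho|\le c\kappa/4=m/(4n)\le0.36\,r\le0.36\sqrt{w_1H}$. Lemma 1 completes the proof. ∎

#### Proof of Theorem 3

Let $v$ be the vector $Y(0)$ centered at its mean, and let $s^2=\|v\|^2/(N-1)$. Now $A$ and $S$ are independent and uniform, and $E\beta(Y)$ is the probability that $S$ is irregular.

Up to a constant, $\varepsilon=v-d_A(v)1_A$. Put $b_v=|Q_S(v,1_A)|/\sqrt{q_2}$, with $b_v=0$ if $q_2=0$. Then
$$
b\le b_v+|d_A(v)|\sqrt{q_2},\qquad q_0-b^2=\min_\delta Q_S(v+\delta1_A)=Q_S(v)-b_v^2 .
$$
Since $3<\sqrt{10}$, Lemma 1 shows that $S$ is regular if each of $b_v^2$, $d_A(v)^2q_2$ and $\rho^2\sigma^2$ is at most $Q_S(v)/11$.

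Given $S$ and $k$, the sets $A\cap S$ and $A\setminus S$ are independent uniform subsets of $S$ and $S^c$. So $Q_S(v,1_A)$ has conditional mean zero and conditional variance
$$
\frac{w_1^2\|\Pi_11_A\|^2\|\Pi_1v\|^2}{m-1}+\frac{w_0^2\|\Pi_01_A\|^2\|\Pi_0v\|^2}{n-1}\le\frac{q_2Q_S(v)}{m-1}.
$$
Hence $P\{b_v^2>Q_S(v)/11\}\le11/(m-1)$.

For any fixed vector $z$ with sample variance $s_z^2$, we have $E\,d_S(z)^2=E\,Q_S(z)=cs_z^2$. Applying this first to $z=1_A$ given $A$, and then to $z=v$, gives
$$
E\{d_A(v)^2q_2\}=E(\rho^2\sigma^2)=\frac{cs^2}{N-1}.
$$
Each of these two variables therefore exceeds $s^2/\{22(N-1)\}$ with probability at most $22c$.

Finally, by (1) and Markov's inequality, outside an event of probability at most $2/(N-1)$,
$$
Q_S(v)\ge w_0\{\|v\|^2-d_S(v)^2/c\}\ge\frac{w_0\|v\|^2}2\ge\frac{s^2}{2(N-1)} .
$$
The total failure probability is at most $11/(m-1)+44c+2/(N-1)\le112/m$. Theorem 2(a) gives the bound $m^2/N$. The smaller of the two bounds is at most $(112/m)^{2/3}(m^2/N)^{1/3}\le24N^{-1/3}$. ∎

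#### Proof of Theorem 4

The lower bounds rest on the following construction.

**Lemma 5.** Let $n\ge20m$, $1\le\ell\le m/4$ and $5\ell\le\ell'\le6\ell$. Suppose that $\ell$ treated units have outcome $1$, that $\ell'$ controls have outcome $-1$, and that all other outcomes are $0$. Put $\eta=\ell/(2m)$. Let $a$ count the units of $S$ with outcome $1$, and let $J$ count the nonzero entries of $u^\eta$ in $S$. Then $\hat\tau/\sigma\ge0.49\sqrt\ell$, and
$$
p^+(0)\ge e^{-9\ell\pi},\qquad
p^+(\eta)\le P\Big(k<\max\Big\{1,\frac{3025\kappa^2}{\ell}\Big\}\Big)+P\Big(a>\frac\ell{100}\Big)+P\Big(J>\frac m2\Big).
$$
Moreover, $Ea=\ell\pi$ and $EJ\le2.5\,m\pi$.

*Proof.* The hypotheses give $\ell/m\le\hat\tau\le1.3\,\ell/m$ and $0.75\,\ell/m^2\le\sigma^2\le1.03\,\ell/m^2$. So
$$
T_A(0)\le1.51\sqrt\ell,\qquad T_A(0)\ge T_A(\eta)\ge0.49\sqrt\ell .
$$
If $S$ contains only zero outcomes, then
$$
T_S(0)\ge\frac{\ell'-\ell}{\sqrt{\ell'+\ell}}\sqrt{1-1/n}\ge1.6\sqrt\ell>T_A(0).
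$$
Such assignments have probability at least $(1-7\ell/n)^m\ge e^{-9\ell\pi}$.

Now let $u=u^\eta$. Suppose that $k\ge1$, $k\ell\ge3025\kappa^2$, $a\le\ell/100$ and $J\le m/2$. Put $U^2=\sum_{i\in S}u_i^2$. Only $a$ entries of $u$ in $S$ are positive, so $u(S)\le\sqrt a\,U$. Each treated unit has $|u_i|\ge\eta$, so $U\ge\sqrt k\,\eta$. Also, $-\pi\sum_iu_i\le5.5\,\pi\ell=11\kappa\eta$. Hence
$$
d_S(u)\le cU\big(\sqrt a+11\kappa/\sqrt k\big)\le0.3\,cU\sqrt\ell .
$$
Since $J\le m/2$, we have $u(S)^2/m\le U^2/2$, and so $Q_S(u)\ge U^2/(2m^2)$. Using $cm\le1.05$, we obtain $T_S(\eta)\le0.45\sqrt\ell<T_A(\eta)$. This proves the bound on $p^+(\eta)$.

The two means follow because $u^\eta$ has $m+\ell'\le2.5m$ nonzero entries, $\ell$ of which come from outcomes equal to $1$. ∎

*Part (a).* The upper bound follows from Proposition 1(a), with Theorem 2(a) when $\kappa\le1$ and Theorem 2(c) when $\kappa>1$. For the lower bound we distinguish four cases.

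*Case 1: $\pi\le10^{-7}$ and $\kappa\ge20$.* Take any integers $\ell\in[7000\kappa,12000\kappa]$ and $\ell'\in[5\ell,6\ell]$. Lemma 5 applies, and with (4) it gives
$$
p^+(0)\ge e^{-108000\mu},\qquad p^+(\eta)\le e^{-\kappa/8}+(100e\pi)^{\ell/100}+(5e\pi)^{m/2}\le3e^{-\kappa/8}.\tag{7}
$$
Since $108000\mu\le0.011\kappa$, it follows that $\Delta\ge\frac12e^{-108000\mu}$.

*Case 2: $\kappa\le\kappa_0$ and $m$ is large in terms of $\kappa_0$.* Take $\ell=\lceil3025\kappa_0^2\rceil$ and $\ell'=5\ell$. Since $\pi\le\kappa_0/m$, Lemma 5 applies. With Markov's inequality it gives
$$
p^+(0)\ge1-9\ell\pi,\qquad p^+(\eta)\le P(k=0)+\ell\pi+5\pi .
$$
We also have $P(k\ge1)\ge1-e^{-\kappa}\ge m\pi/(1+\kappa_0)$. Therefore
$$
\Delta\ge\Big\{1-\frac{15\ell(1+\kappa_0)}m\Big\}P(k\ge1).\tag{8}
$$
Taking $\kappa_0=20$ gives $\Delta\ge\kappa/42$ for all $m\ge m_0$, where $m_0$ is an absolute constant.

*Case 3: $9\le m<m_0$.* Fix $m$ and let $n\to\infty$. Give two treated units outcome $1$, ten controls outcome $-1$, and all other units outcome $0$. Then
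$$
T_A(0)\to\sqrt{2(m-1)/(m-2)}\in(1,2).
$$
If $S$ contains only zero outcomes, then $T_S(0)\to8/\sqrt{12}>2$. So $p^+(0)\ge1-12\pi$ for large $n$.

Fix $\eta\in(0,1)$ small enough that $\lim T_A(\eta)>1$. The vector $u^\eta$ has $m+10$ nonzero entries. If $S$ contains exactly one of them, then $T_S(\eta)\to\pm1$. Hence $p^+(\eta)\le1-(m+10)\pi+O(N^{-2})$, and $\liminf\Delta/\kappa\ge1-2/m$. By Theorem 1(b), $\Delta>0$ for each $n\ge m+5$. So $\Delta/\kappa$ is bounded below by a positive constant over all $n\ge m+5$ and the finitely many values of $m$ in this case.

*Case 4: $\pi>10^{-7}$.* Here $\mu=\pi^3N\ge10^{-21}N$. Theorem 1(b) gives $\Delta\ge2^{-N}\ge\exp(-10^{21}\mu)$.

The four cases cover all designs in part (a).

*Part (b).* By passing to subsequences, we may assume that $\kappa$ is bounded or that $\kappa\to\infty$. In both cases $\pi\to0$.

If $\kappa$ is bounded, Theorem 2(a) and (8) give $\Delta\sim P(k\ge1)$. The inequalities $(1-m/n)^m\le P(k=0)\le(1-\pi)^m$ then give $P(k\ge1)\sim1-e^{-\kappa}$. If $\kappa\to\infty$, then (7) gives $\Delta\to1$.

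*Part (c).* Here $\pi=\mu/\kappa\to0$. Let $Y_i(1)=1$ for $10^4m$ units and $Y_i(1)=0$ for the rest. Let $Y_i(0)=-1$ for $\lceil55000\kappa\rceil$ units and $Y_i(0)=0$ for the rest. By Chebyshev's inequality, the observed counts satisfy
$$
\ell=10^4\kappa\{1+o_P(1)\},\qquad\ell'=55000\kappa\{1+o_P(1)\}.
$$
With probability tending to one, the data are therefore as in Case 1. Lemma 5 and (7) give $p^+(0)\to1$, $p^+(\eta)\to0$ and $\hat\tau/\sigma\to\infty$ in probability. Hence $D(Y)\to1$ in probability.

It remains to show disconnectedness. The sets $G^\pm=\{\theta:p^\pm(\theta)>\alpha/2\}$ are closed, since each function $\phi$ is continuous. They cover $\mathbb R$, since $p^++p^-\ge1$. Their intersection is $\mathcal C_\alpha$.

With probability tending to one, $0\in G^+$ and $\eta\in G^-\setminus G^+$. All large $\theta$ lie in $G^+$, because $\phi(\delta)\to\infty$ as $\delta\to-\infty$ for every $S\ne A$. Each of the connected sets $[0,\eta]$ and $[\eta,\infty)$ thus meets both $G^+$ and $G^-$, so each contains a point of $\mathcal C_\alpha$. Since $\eta\notin\mathcal C_\alpha$, the set $\mathcal C_\alpha$ is disconnected. ∎
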